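# A polynomial-size relaxation of the multi-facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-facility location problem, customers with unit demands are assigned to sites, and any number of units of several capacity types may be installed at each site. Every set of sites gives rise to an integer capacity-cover polyhedron, and hence to exponentially many valid inequalities. For each fixed $R$ we construct an extended formulation of polynomial size that is independent of all costs and distances. It implies all of these inequalities, and indeed every valid inequality in nonnegative form, once each positive capacity coefficient is raised by $1/R$ of the right-hand side. For metric distances and $R=O(\varepsilon^{-2})$, each of its points can be rounded to an integer solution costing at most $1+\varepsilon$ times its capacity cost plus $O(\varepsilon^{-1}\log\varepsilon^{-1})$ times its assignment cost. For $R=100$ its metric integrality gap is at most $2-10^{-9}$. In the original variables, any constant gap below 2 requires exponentially many inequalities.

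## 1 Introduction

We consider the polyhedron of the *multi-facility location problem* with $m\ge2$ customers, $n$ sites, and positive integer capacities $C_1,\dots,C_t$:

$$P_{\rm MF}:=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^{m\times n}\times\mathbb Z_+^{n\times t}:\ \sum_j x_{ij}=1\ \ \forall i,\quad \sum_i x_{ij}\le\sum_k C_ky_{jk}\ \ \forall j\Big\}.$$

Customer $i$ has unit demand, and $x_{ij}$ assigns it to site $j$. The variable $y_{jk}$, which has no upper bound, counts the units of type $k$ installed at $j$. The objective is the sum of the *capacity cost* and the *assignment cost*,

$$F(y):=\sum_{j,k}f_{jk}y_{jk},\qquad D(x):=\sum_{i,j}d_{ij}x_{ij},\qquad f,d\ge0 .$$

We call $d$ *metric* if it comes from a pseudometric on the customers and sites. Soft-capacitated facility location is the case in which only one type is affordable at each site.

The constraint of a single site defines the *integer capacity-cover (ICC) polyhedron* of Mazur & Hall [19]. They augmented valid inequalities $\sum_k\alpha_ky_k\ge\beta$ of integer knapsack-cover polyhedra into inequalities for it, with the aim of understanding larger programs such as $P_{\rm MF}$ (see also [18]). Summing over any set $S$ of sites gives an ICC constraint again. Their *augmented knapsack-cover (AKC) inequality* for a customer set $I$ and a multiplier $\rho$ then reads

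$$\rho\sum_{j\in S}\sum_k\alpha_ky_{jk}+\sum_{i\in I}\sum_{j\notin S}x_{ij}\ \ge\ \rho\beta. \tag{1}$$

Which pairs $(S,I)$ matter depends on the costs, and there are exponentially many candidates.

Our main result is that one linear program of polynomial size accounts for all of them, up to a controlled loss. For each positive integer $R$ we define a relaxation $P_R\supseteq P_{\rm MF}$ that does not depend on $f$ or $d$. It is the projection of an explicit system of size $2^{R^2}(mnt)^{O(R)}$, and it has the following properties.

- If $\alpha y+wx\ge\beta$ is valid for $P_{\rm MF}$ and $\alpha,w,\beta\ge0$, then it holds on $P_R$ after each positive $\alpha_{jk}$ is raised by $\beta/R$ (Theorem 2).
- Let $d$ be metric, $0<\varepsilon\le1/10$ and $R\ge\varepsilon^{-2}$. For every $(x,y)\in P_R$, some integer solution costs at most $(1+7\varepsilon)F(y)+36\,\varepsilon^{-1}\ln(1/\varepsilon)\,D(x)$ (Theorem 3).
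- For metric $d$, the integrality gap of $P_{100}$ is at most $2-10^{-9}$ (Theorem 4).

By contrast, the gap remains close to 2 under any subexponential family of cuts in the original variables, and under $o(m)$ Sherali–Adams levels (Section 2).

### 1.1 Overview and placement

Mahdian, Ye & Zhang [17] gave a 2-approximation for metric soft-capacitated facility location, which matches the integrality gap of the standard relaxation. We know of no earlier cost-independent relaxation of polynomial size with a smaller gap. An algorithm alone would not supply one, as the matching polytope shows [20].

The closest earlier work is that of Li on capacitated $k$-median. His rectangle LP [16] is essentially the family (1) for $t=1$, and his configuration LP [15] has a separate system for every set of sites. With the latter he opens $(1+\varepsilon)k$ soft-capacitated facilities and loses a factor $O(\varepsilon^{-2}\log\varepsilon^{-1})$ in assignment cost. He points out that it is not known how to solve that LP, and instead rounds inside the ellipsoid method, as An, Singh & Svensson [2] do for hard capacities. Dai & Li [7] have recently given simpler algorithms based on new inequalities. Corollary 1 obtains Li's factors from a polynomial-size LP and for arbitrary installation costs, although without his bound of two copies per facility.

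Our construction follows the idea of Bazzi, Fiorini, Huang & Svensson [3], who used monotone circuits and the game of Karchmer & Wigderson [12] to approximate knapsack-cover inequalities. Theorem 2 is related to the bounded-pitch theorems for covering problems of Bienstock & Zuckerberg [4] and Fiorini, Huynh & Weltge [9]. Goemans [10] used sorting networks to formulate the permutahedron. The new difficulty here is that the assignment variables have arbitrary coefficients, so it does not suffice to find one unserved customer. We need as many distinct ones as are missing from the capacity, and the LP must certify that they are distinct. We obtain this by tracing a sorting network in both directions, and combine it with transportation duality.

The rounding uses filtering [22] and the random partitions of [5, 8]. For Theorem 4 we also adapt an observation of Cohen-Addad, Grandoni, Lee & Schwiegelshohn [6], namely that the greedy algorithm of [11] beats the factor 2 when assignment costs are not negligible.

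### 1.2 Some notation

We write $[n]:=\{1,\dots,n\}$, $a_+:=\max\{a,0\}$, and $u(B):=\sum_{o\in B}u_o$ for a vector $u$. Inequalities between vectors are componentwise. The *size* of a linear system is its number of variables and constraints.

## 2 Limits of the standard approaches

The two propositions below adapt arguments that Kolliopoulos & Moysoglou [13, 14] gave for hard capacities. In both, $t=1$ and $C_1=m-1$.

**Proposition 1** *Let $m\ge3$ and $n=2m$. Suppose $Q\supseteq P_{\rm MF}$ is defined by fewer than $\binom{2m}{m}$ inequalities in $(x,y)$. Then there are metric costs for which the integer optimum is 2, while some point of $Q$ has $F=m/(m-1)$ and $D=0$.*

**Proof.** For a set $S$ of $m$ sites, define $z^S$ by

- $x_{ij}=1/m$ and $y_j=1/(m-1)$ for $j\in S$;
- $x_{ij}=0$ and $y_j=2$ for $j\notin S$.

Let $S\ne S'$, and draw an integer solution as follows. Install one unit at every site outside $S\cap S'$. Choose at most one site of $S\cap S'$, each with probability $1/(m-1)$, install a unit there, and give it $m-1$ random customers. Assign the remaining customers to $S\triangle S'$, uniformly among the feasible ways of doing so.

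By symmetry, the expectation of $x_{ij}$ is $1/m$ on $S\cap S'$ and $1/(2m)$ on $S\triangle S'$. The expectation of $y$ is at most the $y$-part of $(z^S+z^{S'})/2$. This midpoint therefore lies in $P_{\rm MF}$, so a valid inequality cuts off at most one $z^S$.

Hence some $z^S$ lies in $Q$. Put the customers and the sites of $S$ at one point, with $f_j=1$. Put the other sites at a second point at distance 2, with $f_j=0$. ■

**Proposition 2** *Let $n=m$, and let $s\ge4$ and $\ell\ge1$ be integers with $2\ell s\le m$. Level $\ell$ of the Sherali–Adams hierarchy [21] for the 0-1 system*

$$\textstyle\sum_jx_{ij}=1,\qquad 0\le x_{ij}\le y_j\le1,\qquad \sum_ix_{ij}\le(m-1)y_j$$

*contains a point with $\sum_jy_j=1+4/s$. Every integer solution has $\sum_jy_j\ge2$.*

**Proof.** Open a random site $j$ and assign every customer to it. Then, with probability $4/s$, open a random second site and move $s$ random customers there. We show that the product of any slack with any conjunction of at most $\ell$ literals has nonnegative expectation. The moments of the distribution then give the required point.

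The only outcome violating a constraint is one in which a single site $j$ is open, and it violates the capacity of $j$ by 1. A conjunction that is true at this outcome stays true after the modification with probability at least $(1-\frac{\ell}{m-1})(1-\frac{\ell s}{m})\ge\frac37$. The slack is then $s-1$, and $\frac4s\cdot\frac37\cdot(s-1)>1$. ■

## 3 The extended formulation

### 3.1 A motivating example

Let $t=1$ and $|I|=C_1+1$. The AKC inequality

$$\sum_{j\in S}y_j+\sum_{i\in I}\sum_{j\notin S}x_{ij}\ge2$$

can be proved by asking an integer solution a few questions. Take a customer of $I$ and ask which unit serves it. That unit cannot serve all of $I$, so take a customer of $I$ that it misses and ask again. Each answer accounts for a different 1 on the left-hand side.

The question "which unit serves $i$?" is a disjunction with polynomially many terms. The expensive step is finding the missed customer. To do so, feed two vectors to a sorting network: the indicator of $I$, and the indicator of the customers of the first unit. At some output the first has a 1 and the second a 0. This discrepancy can be traced back to an input by inspecting $O(\log m)$ gates. There are only polynomially many ways for the inspection to go, and the list of possibilities does not depend on $I$ or $S$.

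### 3.2 Definition and validity

A *module* is a quadruple $o=(j,k,u,c)$ with $j\in[n]$, $k\in[t]$, $u\in[\min\{C_k,m\}]$ and $c\in[m]$. It stands for a unit of type $k$ at site $j$ that serves exactly $u_o:=u$ customers, and $c$ is a serial number. Let $O$ be the set of modules. A *plan* is a map $\sigma:[m]\to O$ that sends either zero or $u_o$ customers to each $o$. Its vector is $(1,X,Y)$, where $X_{io}$ indicates that $\sigma(i)=o$ and $Y_o$ indicates that $o$ is used.

For $M\subseteq O$, let $K_0(M)$ be the cone of nonnegative vectors $v=(\lambda,X,Y)$ satisfying

$$\sum_oX_{io}=\lambda,\qquad X_{io}\le Y_o\le\lambda,\qquad \sum_iX_{io}=u_oY_o,\qquad Y_o=\lambda\ \ (o\in M).$$

We write $\lambda(v)$ and $X_{io}(v)$ for coordinates of $v$.

Ajtai, Komlós & Szemerédi [1] construct, in polynomial time, a sorting network on $m$ lines with $h=O(\log m)$ layers. Each layer partitions the lines into *gates* of one or two lines. A one-line gate copies its bit. A two-line gate puts the larger of its bits on a designated line and the smaller on the other. After the last layer, the bits are in nonincreasing order.

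A *position* is a pair $(l,i)$ with *level* $l\in\{0,\dots,h\}$ and line $i\in[m]$. A gate of layer $l$ has its inputs at level $l-1$ and its outputs at level $l$. We use three further notions.

- A *trail* is a nonempty sequence of positions in which any two consecutive ones are an input and an output, in that order, of a common gate.
- The *window* of a trail consists of its positions and all positions of the gates it passes through. The empty set also counts as a window.
- For an integer $b\ge0$, a *$b$-pattern* is a 0-1 labeling $\theta$ of a window with two properties. It obeys every gate whose positions all lie in the window, and it labels a position $(h,i)$ of the window by 1 exactly when $i\le b$.

There are at most $m(h+1)2^{h+1}$ trails, and a window has at most $3h+1$ positions. Thus there are $m^{O(1)}$ patterns for each $b$.

For $r\ge1$ we define two cones recursively. The cone $L_r(M)$ consists of the vectors $v$ that can be written, for each customer $i$, as

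$$v=\sum_{o\in O}v^o\quad\text{with}\quad v^o\in K_{r-1}(M\cup\{o\})\ \text{ and }\ X_{io}(v^o)=\lambda(v^o). \tag{2}$$

The cone $K_r(M)$ consists of the vectors $v$ such that, for each $B\subseteq M$, there are vectors $v_\theta\in L_r(M)$, indexed by the $u(B)$-patterns, satisfying:

1. $v_\theta=v$ for the empty pattern;
2. if $\theta$ has window $W$ and $W'\supseteq W$ is a window, then $v_\theta$ is the sum of the $v_{\theta'}$ over the patterns $\theta'$ on $W'$ that extend $\theta$;
3. if $\theta(0,i)=0$, then $X_{io}(v_\theta)=0$ for all $o\in B$.

By induction, $K_r(M)\subseteq L_r(M)\subseteq K_0(M)$. Finally, $P_R$ is the set of points $(x,y)$ for which some $(1,X,Y)\in K_R(\emptyset)$ satisfies

$$x_{ij}=\sum_{o\text{ at }j}X_{io},\qquad y_{jk}\ge\sum_{o\text{ at }j\text{ of type }k}Y_o .$$

**Proposition 3** *We have $P_{\rm MF}\subseteq P_R$. Moreover, $P_R$ is the projection of a linear system that has size $2^{R^2}(mnt)^{O(R)}$ and can be written down within the same time bound.*

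**Proof.** An integer solution yields a plan: divide the customers of each site among its units and discard the empty units. It therefore suffices to show, by induction on $r$, that the vector $v$ of a plan $\sigma$ using every module of $M$ lies in $K_r(M)$. This is clear for $r=0$.

In (2), take $v^{\sigma(i)}=v$ and all other terms zero. This gives $v\in L_r(M)$. Given $B\subseteq M$, feed the network the indicator of $\sigma^{-1}(B)$, which has exactly $u(B)$ ones. Put $v_\theta=v$ if $\theta$ agrees with the resulting bits, and $v_\theta=0$ otherwise. Conditions 1–3 hold.

The system for $K_r(M)$ consists of $2^{|M|}(mnt)^{O(1)}$ linking equations and as many systems for cones $K_{r-1}(M')$ with $|M'|\le|M|+1$. Starting from $M=\emptyset$, this gives the stated size. ■

### 3.3 Finding the missed customers

The next proposition is the only place where the network is used. If $B$ has too little capacity for $I$, it splits $v$ according to a customer that $B$ misses, and it uses no customer with weight more than 1.

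**Proposition 4** *Let $r\ge1$, $v\in K_r(M)$, $B\subseteq M$ and $I\subseteq[m]$. There are vectors $v^1,\dots,v^m\in L_r(M)$ such that*

- *$\sum_iv^i=(|I|-u(B))_+\,v$;*
- *$v^i\le v$ for all $i$, and $v^i=0$ for $i\notin I$;*
- *$X_{io}(v^i)=0$ for all $i$ and all $o\in B$.*

**Proof.** Take the vectors $v_\theta$ for $B$. Let $\chi$ be the labeling of all positions obtained by feeding the network the indicator of $I$. A position is *marked* by $\theta$ if $\chi$ labels it 1 and $\theta$ labels it 0.

Consider a gate and a labeling $\theta$ of its positions that obeys it. Suppose $\chi$ has $a$ ones on the inputs and $\theta$ has $a'$. Both labelings are sorted on the outputs, so exactly $(a-a')_+$ outputs are marked. At least this many inputs are marked. For each gate and each such labeling, fix an injection from the marked outputs to the marked inputs.

A pattern on the window of a trail $e$ *follows* $e$ if it marks every position of $e$ and the injections send each position after the first to its predecessor. Let $v_e$ be the sum of the $v_\theta$ over the patterns that follow $e$.

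*(a) Backward extension.* Suppose $e$ starts at a positive level. The trails $e'$ obtained by adding one position at the start all have the same window. A pattern on that window whose restriction follows $e$ follows exactly one $e'$, and any other pattern follows none. Condition 2 gives $v_e=\sum_{e'}v_{e'}$.

*(b) Forward extension.* Suppose $e$ ends below level $h$. The trails $e'$ obtained by adding one position at the end also have a common window. By injectivity, a pattern on it follows at most one $e'$, and it does so only if its restriction follows $e$. Hence $v_e\ge\sum_{e'}v_{e'}$.

Let $v^i$ be the sum of the $v_e$ over all trails from $(0,i)$ to level $h$. It lies in the cone $L_r(M)$.

The one-position trail $(h,i)$ has $v_e=v$ if $u(B)<i\le|I|$, and $v_e=0$ otherwise. Repeated use of (a) gives the first claim. Repeated use of (b) gives $v^i\le v$. The position $(0,i)$ is marked only if $i\in I$ and $\theta(0,i)=0$, which with condition 3 gives the remaining claims. ■

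### 3.4 Inequalities implied by the formulation

Fix a set $A\subseteq O$, costs $\alpha_o\ge0$ for $o\in A$, and costs $w_{io}\ge0$ for all $i$ and $o$. For $M\subseteq A$, let $V(M)$ be the least $w$-cost of assigning the customers to $M\cup(O\setminus A)$, where each $o\in M$ takes at most $u_o$ customers and modules outside $A$ have no limit. Put $V(M)=\infty$ if there is no such assignment.

**Theorem 1** *Suppose $0\le\beta\le\alpha(M)+V(M)$ for all $M\subseteq A$ with $|M|\le R$. Then every $(1,X,Y)\in K_R(\emptyset)$ satisfies*

$$\sum_{o\in A}\alpha_oY_o+\sum_{i,o}w_{io}X_{io}\ \ge\ \beta\Big(1-\frac{Y(A)}R\Big).$$

**Proof.** For $M\subseteq O$ and $v=(\lambda,X,Y)$, write $wX:=\sum_{i,o}w_{io}X_{io}$ and

$$\beta_M:=\beta-\alpha(M\cap A),\qquad \Phi_{r,M}(v):=\sum_{o\in A\setminus M}(R\alpha_o+\beta)Y_o+r\,wX .$$

We prove by induction on $r$ that

$$\Phi_{r,M}(v)\ge r\beta_M\lambda\qquad\text{whenever } |M|+r\le R\text{ and }v\in K_r(M). \tag{3}$$

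The theorem is the case $r=R$, $M=\emptyset$. Inequality (3) is trivial if $r=0$ or $\beta_M\le0$, so assume otherwise. Call the modules of $A\setminus M$ *new* and all others *old*.

*(a) A dual solution.* We have $V(M\cap A)\ge\beta_M$. By integrality and duality for the transportation problem, there are numbers $a_i\ge0$ for the customers and $b_o\ge0$ for the old modules such that $b_o=0$ outside $A$ and

$$a_i-b_o\le w_{io}\ \ \text{for old }o,\qquad \sum_ia_i-\sum_{o\in M\cap A}u_ob_o\ge\beta_M .$$

(If $V(M\cap A)=\infty$, the dual is unbounded. A negative $a_i$ can be raised to 0 because $w,b\ge0$.)

For $\tau\ge0$, put $I_\tau:=\{i:a_i>\tau\}$ and $B_\tau:=\{o\in M\cap A:b_o>\tau\}$. Then

$$\Lambda:=\int_0^\infty\big(|I_\tau|-u(B_\tau)\big)_+\,d\tau\ \ge\ \beta_M .$$

*(b) A decomposition of $v$.* Apply Proposition 4 to each of the finitely many pairs $(B_\tau,I_\tau)$, obtaining vectors $v^i_\tau$. Let $v^i:=\int_0^\infty v^i_\tau\,d\tau\in L_r(M)$, so that $\sum_iv^i=\Lambda v$.

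For old $o$, the coordinate $X_{io}(v^i_\tau)$ is at most $X_{io}(v)$, and it vanishes unless $b_o\le\tau<a_i$. Therefore $X_{io}(v^i)\le w_{io}X_{io}(v)$.

Now split each $v^i$ by (2), using customer $i$. We obtain $v^{i,o}\in K_{r-1}(M\cup\{o\})$ with

$$\sum_{i,o}v^{i,o}=\Lambda v,\qquad \sum_i\sum_{o\text{ old}}\lambda(v^{i,o})\le wX. \tag{4}$$

The inequality holds because $\lambda(v^{i,o})=X_{io}(v^{i,o})\le X_{io}(v^i)$.

*(c) The inductive step.* If $o$ is old, the induction hypothesis gives

$$\Phi_{r-1,M}(v^{i,o})\ge(r-1)\beta_M\,\lambda(v^{i,o}).$$

If $o$ is new, then $Y_o=\lambda$ in $v^{i,o}$, and the hypothesis gives

$$\Phi_{r-1,M}(v^{i,o})\ge\big[(r-1)(\beta_M-\alpha_o)+R\alpha_o+\beta\big]\lambda(v^{i,o})\ge r\beta_M\,\lambda(v^{i,o}).$$

Summing and using (4),

$$\Lambda\,\Phi_{r-1,M}(v)\ge r\beta_M\Lambda\lambda-\beta_M\,wX .$$

Divide by $\Lambda\ge\beta_M$. Since $\Phi_{r,M}(v)=\Phi_{r-1,M}(v)+wX$, this proves (3). ■

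Every valid inequality $\alpha y+wx\ge\beta$ of $P_{\rm MF}$ has $\alpha\ge0$, and adding multiples of the assignment equations makes $w\ge0$. It is then trivial unless $\beta>0$. The next theorem thus applies to all of them.

**Theorem 2** *If $\alpha y+wx\ge\beta$ is valid for $P_{\rm MF}$ and $\alpha,w,\beta\ge0$, then every $(x,y)\in P_R$ satisfies*

$$\sum_{j,k:\ \alpha_{jk}>0}\Big(\alpha_{jk}+\frac\beta R\Big)y_{jk}+\sum_{i,j}w_{ij}x_{ij}\ \ge\ \beta .$$

**Proof.** Give each module the coefficients of its site and type, and let $A$ consist of the modules with $\alpha_o>0$. Consider an assignment counted by $V(M)$. It becomes an integer solution when we install one unit for each module of $M$, and $m$ units for each pair $(j,k)$ with $\alpha_{jk}=0$. Hence $\alpha(M)+V(M)\ge\beta$, and Theorem 1 applies. ■

**Example.** For the capacities $4,8,12$, one of the AKC inequalities of [19] gives

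$$\sum_{j\in S}(y_{j1}+2y_{j2}+2y_{j3})+\sum_{i\in I}\sum_{j\notin S}x_{ij}\ge2\qquad(|I|=5).$$

If $(x,y)\in P_R$, then $\big(x,(1+2/R)y\big)$ satisfies this inequality for all $2^n\binom m5$ choices of $(S,I)$. ■

## 4 Metric instances

Throughout this section $d$ is metric. Fix $(x,y)\in P_R$ and a corresponding $(1,X,Y)\in K_R(\emptyset)$, and write $F=F(y)$ and $D=D(x)$. A module $o$ is located at its site, and it has the cost $f_o$ of its site and type. Its *price* is $p_o:=f_o/u_o$. Then

$$\sum_{i,o}p_oX_{io}=\sum_of_oY_o\le F,\qquad \sum_{i,o}d_{io}X_{io}=D .$$

Since units can be repeated, any $N$ customers can be served at the site of $o$ for a capacity cost of at most

$$f_o\lceil N/u_o\rceil\le f_o+Np_o. \tag{5}$$

### 4.1 The capacity cost

We first buy a cheap reserve of modules, at which (5) lets us serve any customer for a linear charge. Modules that are substantially cheaper than this charge turn out to be locally scarce. We divide them into small clusters and apply Theorem 1 to each cluster.

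**Theorem 3** *Let $d$ be metric, $0<\varepsilon\le1/10$, $R\ge\varepsilon^{-2}$ and $\Gamma:=\varepsilon^{-1}\ln(1/\varepsilon)$. For every $(x,y)\in P_R$ there is an integer solution of total cost at most*

$$(1+7\varepsilon)F(y)+36\,\Gamma\,D(x).$$

**Proof.** If $Y(O)<1/\varepsilon$, apply Theorem 1 with $A=O$, $\alpha=f$ and $w=d$. It shows that some integer solution costs at most $(F+D)/(1-\varepsilon)$. So assume that $Y(O)\ge1/\varepsilon$.

*(a) The reserve.* For each customer or site $z$, let $\pi(z)$ be the least $\pi\ge0$ for which

$$N(z,\pi):=\{o:\ p_o\le\pi,\ d(z,o)\le\varepsilon\pi\}$$

has $Y(N(z,\pi))\ge1/\varepsilon$. Put $N(z):=N(z,\pi(z))$.

Scan the points in nondecreasing order of $\pi(z)$, and keep $z$ if $N(z)$ is disjoint from the sets of the points kept before. Let $T$ contain one module of least cost $f_o$ from each kept set. Then $f(T)\le\varepsilon F$. Define

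$$q(z):=\min_{o\in T}\big(p_o+d(z,o)\big).$$

This function is 1-Lipschitz. Every $N(z)$ meets a kept set $N(z')$ with $\pi(z')\le\pi(z)$. The module chosen from $N(z')$ has price at most $\pi(z)$ and is within $3\varepsilon\pi(z)$ of $z$. Hence

$$q(z)\le(1+3\varepsilon)\pi(z). \tag{6}$$

By (5), once $f(T)$ is paid, any customer $i$ can be served for a total charge of $q(i)$.

*(b) Special modules are scarce.* A module with $Y_o>0$ is *special* if $(1+4\varepsilon)p_o<q(o)$, and *ordinary* otherwise. No module of $T$ is special. For ordinary $o$ and any customer $i$,

$$q(i)\le(1+4\varepsilon)p_o+d_{io}. \tag{7}$$

Let $G(z,r)$ be the set of special modules within distance $r$ of $z$. We claim that

$$Y\big(G(z,\tfrac34\varepsilon q(z))\big)<1/\varepsilon. \tag{8}$$

Let $o$ belong to this set. By (6), $d(z,o)\le0.975\,\varepsilon\pi(z)$, and so

$$(1+4\varepsilon)p_o<q(o)\le q(z)+d(z,o)\le(1+4\varepsilon)\pi(z).$$

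Thus $p_o<\pi(z)$ and $d(z,o)<\varepsilon\pi(z)$. The set is therefore empty or contained in $N(z,\pi)$ for some $\pi<\pi(z)$, which proves (8).

*(c) Light customers.* Put $s_i:=\varepsilon q(i)/8$. Customer $i$ is *light* if $Y(G(i,s_i))<\varepsilon$, and *heavy* otherwise. A heavy customer has $q(i)>0$.

We serve the light customers from the reserve. Since $X_{io}\le Y_o$, less than $\varepsilon$ of a light customer is assigned to $G(i,s_i)$. Every other special module has $q(i)\le8d_{io}/\varepsilon\le32\Gamma d_{io}$. Hence

$$(1-\varepsilon)q(i)\le\sum_{o\text{ ordinary}}q(i)X_{io}+32\Gamma\sum_{o\text{ special}}d_{io}X_{io}. \tag{9}$$

*(d) Clusters.* Choose $\xi$ uniformly in $[\varepsilon/4,\varepsilon/2]$. Order the special modules by independent exponential variables of rates $Y_o$. Each $z$ that is a heavy customer or a special module *selects* the first member of $G(z,\xi q(z))$, a nonempty set.

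Let $I_c$ be the set of customers and $A_c$ the set of modules that select $c$. If $o\in A_c$, then $d(o,c)\le\frac\varepsilon2\big(q(c)+d(o,c)\big)$, so $d(o,c)\le\frac34\varepsilon q(c)$. By (8), $Y(A_c)<1/\varepsilon$.

We claim that for heavy $i$ and special $o$,

$$q(i)\cdot\Pr[\,i\text{ and }o\text{ select different modules}\,]\le32\Gamma d_{io}. \tag{10}$$

Write $s=s_i$ and $\delta=d_{io}$. The claim says that the probability is at most $(4\delta/s)\ln(1/\varepsilon)$, so we may assume $\delta\le s/2$.

The radius $r=\xi q(i)$ is uniform on $[2s,4s]$, and $|\xi q(o)-r|\le\delta$. The two sets from which $i$ and $o$ select therefore contain $G(i,r-2\delta)$ and are contained in $G(i,r+2\delta)$. The selections agree if the first member of the larger set lies in the smaller one.

Put $g(r):=\ln Y(G(i,r))$. Given $r$, the selections differ with probability at most

$$1-e^{g(r-2\delta)-g(r+2\delta)}\le g(r+2\delta)-g(r-2\delta).$$

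Averaging over $r$ bounds the probability by $\frac{4\delta}{2s}\big(g(5s)-g(s)\big)$. By (8) and heaviness, $g(5s)-g(s)\le2\ln(1/\varepsilon)$. This proves (10).

*(e) Solving the clusters.* For each $c$, apply Theorem 1 with $A=A_c$, $\alpha=f$, and

- $w_{io}=d_{io}$ for $i\in I_c$ and $o\in A_c$;
- $w_{io}=q(i)$ for $i\in I_c$ and $o\notin A_c$;
- $w_{io}=0$ for $i\notin I_c$.

Take $\beta$ to be $\beta_c:=\min\{f(M)+V(M):M\subseteq A_c,\ |M|\le R\}$. We can serve $I_c$ for at most $\beta_c$: install a minimizing $M$, and send to the reserve those customers of $I_c$ that are assigned outside $A_c$. Since $Y(A_c)/R\le\varepsilon$, the theorem gives

$$(1-\varepsilon)\beta_c\le\sum_{o\in A_c}f_oY_o+\sum_{i\in I_c}\Big(\sum_{o\in A_c}d_{io}X_{io}+\sum_{o\notin A_c}q(i)X_{io}\Big).$$

Sum this over $c$, add (9) over the light customers, and take expectations. Bound the terms $q(i)X_{io}$ by (7) when $o$ is ordinary and by (10) when $o$ is special. The cost $f_oY_o$ of each module is used once, so

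$$(1-\varepsilon)\,\mathbb E\Big[\sum_c\beta_c+\sum_{i\text{ light}}q(i)\Big]\le(1+4\varepsilon)F+(1+32\Gamma)D .$$

Adding $f(T)\le\varepsilon F$, and using $\varepsilon\le1/10$ and $\Gamma>23$, the expected total cost is at most $(1+7\varepsilon)F+36\Gamma D$. ■

The proof is constructive. For fixed $R$, each $\beta_c$ is found by solving polynomially many transportation problems.

Because $P_R$ does not depend on the distances, we may rescale them and so control the two costs separately.

**Corollary 1** *Under the hypotheses of Theorem 3, suppose $(x,y)\in P_R$ has $F(y)\le F_0$ and $D(x)\le D_0$, where $F_0,D_0>0$. Then some integer solution has capacity cost at most $(1+8\varepsilon)F_0$ and assignment cost at most $65\,\varepsilon^{-2}\ln(1/\varepsilon)\,D_0$.*

**Proof.** Multiply the distances by $\mu:=\varepsilon F_0/(36\Gamma D_0)$. Theorem 3 gives an integer solution $(\hat x,\hat y)$ with $F(\hat y)+\mu D(\hat x)\le(1+8\varepsilon)F_0$, and both bounds follow. ■

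In particular, soft-capacitated $k$-median has a polynomial-size relaxation with bounded gap when $(1+\varepsilon)k$ facilities may be opened. By Proposition 1, no subexponential system in the original variables has this property for any fixed $\varepsilon<1$.

### 4.2 The integrality gap

Theorem 3 beats the factor 2 when $D$ is small compared with $F$. For the other case, the constraints of $K_0(\emptyset)$ suffice.

**Proposition 5** *If $d$ is metric and $0<\gamma\le1/12$, some integer solution costs at most*

$$\frac{2F+(2-\gamma)D}{1-3\gamma^2}.$$

**Proof.** As in [17], run the greedy algorithm of [11] with opening costs $f_o$ and connection costs $c_{io}:=p_o+d_{io}$. Time $\tau$ increases from 0. The *value* of customer $i$ is $\tau$ until it is connected, and afterwards it is the least $c_{io}$ over open modules. Each customer offers each closed module the positive part of its value minus $c_{io}$.

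A module opens when its offers total $f_o$, and the customers with positive offers then connect to it. An unconnected customer also connects when $\tau$ reaches $c_{io}$ for an open $o$. Let $a_i$ be the time at which $i$ first connects. The decreases in value pay exactly for the openings. By (5), we therefore obtain an integer solution of cost at most $\sum_ia_i$.

Let $\varphi_i(\tau)$ be the value of $i$ just before the events at time $\tau$. It equals $\tau$ for $\tau\le a_i$ and is nonincreasing afterwards. For all $o$ and $\tau$,

$$\sum_i(\varphi_i(\tau)-c_{io})_+\le f_o. \tag{11}$$

We also have

$$\varphi_i(\tau)\ge a_{i'}-d(i,i')\qquad\text{if }a_i\le\tau\le a_{i'}. \tag{12}$$

It is enough to check this for $\tau=a_{i'}>a_i$. Then $\varphi_i(\tau)=c_{io}$ for a module $o$ that is already open, and $a_{i'}\le c_{i'o}\le c_{io}+d(i,i')$.

Fix $o$ with $Y_o>0$ and write $p=p_o$. Divide $[0,1]$ into intervals of lengths $X_{io}/(u_oY_o)\le1/u_o$, in nondecreasing order of $a_i$. On the interval of $i$, put $\bar a(z):=a_i-p$, $\delta(z):=d_{io}$ and $\bar\varphi(z,\tau):=\varphi_i(\tau)-p$. By (11), every weight function $\omega:[0,1]\to[0,1]$ satisfies

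$$\int_0^1\omega(z')\big(\bar\varphi(z',\tau)-\delta(z')\big)\,dz'\le p. \tag{13}$$

Put $\gamma':=\gamma(1-\gamma)$ and $\nu:=1-3\gamma^2$. On the intervals $[0,\gamma)$, $[\gamma,1-\gamma')$ and $[1-\gamma',1]$, let $\omega$ take the values

$$\omega_1:=\nu(1-\gamma),\qquad 1,\qquad \omega_3:=\frac{1-3\gamma(1-\gamma')}{1-\gamma},$$

and let $\delta_1,\delta_2,\delta_3$ be the integrals of $\delta$ over these intervals. Both $\omega_1$ and $\omega_3$ lie in $[0,1-\gamma]$, and

$$\omega_1\gamma=\nu\gamma',\qquad (1-\gamma-\gamma')+\omega_3\gamma'=\nu(1-\gamma').$$

Let $b$ be the average of $\bar a-\delta$ over the third interval.

Take $z$ in the second interval and $\tau=\bar a(z)+p$. By (12) and the triangle inequality,

- $\bar\varphi(z',\tau)\ge b-\delta(z')$ for $z'<\gamma$;
- $\bar\varphi(z',\tau)\ge\bar a(z)-\delta(z)-\delta(z')$ for $\gamma\le z'<z$;
- $\bar\varphi(z',\tau)=\bar a(z)$ for $z'\ge z$.

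Substituting into (13) gives

$$\nu\gamma'b+\nu(1-\gamma')\bar a(z)\le p+2\omega_1\delta_1+\omega_3\delta_3+\delta_2+\psi(z), \tag{14}$$

where $\psi(z):=(z-\gamma)\delta(z)+\int_\gamma^z\delta$.

Since $\bar a$ is nondecreasing and $\psi(\gamma)=0$, inequality (14) also holds for $z<\gamma$ if we put $\psi(z):=0$ there. The integral of $\psi$ over $[0,1-\gamma']$ is $(1-\gamma-\gamma')\delta_2$, so its average is at most $(1-\gamma)\delta_2$. Averaging (14) over this range yields

$$\nu\int_0^1\bar a\ \le\ p+2\omega_1\delta_1+(2-\gamma)\delta_2+(\omega_3+\nu)\delta_3\ \le\ p+(2-\gamma)\int_0^1\delta .$$

Add $\nu p\le p$, multiply by $u_oY_o$, and sum over $o$. The result is $\nu\sum_ia_i\le2F+(2-\gamma)D$. ■

**Theorem 4** *For every metric instance, the integer optimum is at most $2-10^{-9}$ times the minimum of $F+D$ over $P_{100}$.*

**Proof.** If $D\le(F+D)/3000$, apply Theorem 3 with $\varepsilon=1/10$. The integer optimum is at most $1.7F+829D\le1.98(F+D)$.

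Otherwise, apply Proposition 5 with $\gamma=1/36000$. Since $D\ge12\gamma(F+D)$, the ratio is at most

$$\frac{2-12\gamma^2}{1-3\gamma^2}\le2-6\gamma^2<2-10^{-9}. \qquad ■$$

## 5 Conclusions

The capacity-cover inequalities of all site sets can be imposed together, up to the loss in Theorem 2, by a linear program of polynomial size. For metric instances with unit demands, this program accounts for the capacity cost to any fixed accuracy, at the price of a constant factor in assignment cost. Additional variables are necessary for this, and sublinear levels of the Sherali–Adams hierarchy do not achieve it.

The formulation is not meant for computation, since the sorting network of [1] makes the degree of the polynomial very large. The margin $10^{-9}$ in Theorem 4 has not been optimized, and the smallest metric gap attainable at polynomial size remains unknown. We also do not know the best growth rate of the assignment factor in Theorem 3.

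Our arguments use both the unit demands and the freedom to repeat capacity units. A natural next question is whether a formulation of comparable size exists for splittable demands written in binary.
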